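# Lossless Canonical Lifts: When Symplectic Predictors of Dissipative Dynamics Can Conserve Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonical lifts represent dissipative dynamics as projections of symplectic maps. We ask when the lifted map can also conserve a positive definite energy, which would make every rollout passive and turn the section residual into dissipated heat. We study passive transitions with quadratic storage, and quadratic lifted energies. For a smooth invertible transition, a lift with no added variables requires that the transition be odd and that its heat be the squared gradient of a smooth even function. With an injectivity condition, this is also sufficient. The criterion holds for odd passive diffeomorphisms whose heat has positive definite Hessian, and it fails robustly when friction is concentrated. A second obstruction applies without invertibility: a transition that keeps more than half of the energy everywhere on a sphere must have degree ±1 there. The constant one half is sharp in even dimensions. One added oscillator overcomes these obstructions. An initially empty one gives an exact lift of every odd strictly passive embedding. One with an arbitrarily small initial charge gives an exact lift of every passive embedding, valid for all time without re-embedding, and uniform approximation of every continuous passive map on compact sets.

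## I. Introduction

Friction does not destroy energy. It moves energy into degrees of freedom that a model leaves out. A dissipative system is therefore the visible part of a larger system whose evolution is symplectic and conserves an energy that is bounded below. Symplecticity constrains the geometry of the motion, while the conserved energy keeps the motion bounded.

The CaLiSym framework of Papatheodorou et al. [1] brings the first of these properties to robot learning. It places the state and ports on the zero section of a cotangent space, applies a symplectic network, and reads off the base coordinates. The fiber coordinates are penalized during training and erased after each step. Its authors propose this construction as a route to passivity-based control.

The second property is missing. The lifted Hamiltonian of [1] is affine in the fibers, so its level sets do not confine trajectories. Suppose instead that the lifted map conserved the physical energy plus the squared norm of the fibers. Then the predictor could never create energy, whatever its training error, and the erased residual would be exactly the predicted heat. We call such a lift *lossless*.

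Which passive systems have a lossless lift? For linear maps the answer is all of them, because every real contraction is the real part of a unitary matrix. For nonlinear invertible maps, symplecticity makes the fiber a gradient and energy conservation prescribes its length. Together they give the eikonal equation of geometric optics, with the square root of the heat as refractive index. A region of high friction acts as a lens, and it can prevent a lift from existing.

### A. Contributions

- **An exact criterion.** We characterize the passive embeddings with a lossless lift in the phase space of [1]. Odd passive diffeomorphisms whose heat has positive definite Hessian always have one (Theorem 1).
- **Two obstructions.** Concentrated dissipation prevents approximation in $C^1$, and uniform error $\varepsilon$ then needs a Lipschitz constant of order at least $1/\varepsilon$ (Theorem 2). A degree obstruction holds at any Lipschitz constant (Theorem 3).
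- **The minimal empty bath.** A strictly passive embedding has a lift with finitely many initially empty oscillators exactly when it is odd. One oscillator always suffices, and in every dimension $d\ge2$ it is sometimes necessary (Theorem 4).
- **Lifts for all time.** One charged oscillator realizes all iterates of any passive embedding, and approximates any continuous passive map on compact sets (Theorem 5).

## II. Related Work

### A. Symplectic Networks and Lifts

Compositions of shears approximate symplectic maps [2]–[4]. Doubling the variables of a dissipative system goes back to Bateman [5] and underlies recent learned models [1], [6]. The cotangent lift used in [1] realizes any invertible transition symplectically. None of these constructions asks the lifted map to conserve a definite energy.

### B. Lossless Dilations and Energy Tanks

A linear contraction has a unitary dilation for one step [7], and for all steps on an infinite-dimensional space [8]. Linear dissipative media have Hamiltonian extensions by infinitely many oscillators [9].

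The closest nonlinear work is that of Sandberg, Delvenne and Doyle [10]. They approximate a nonlinear system by an energy-conserving one with a single charged state. The approximation holds on finite time intervals as the charge tends to infinity. Energy tanks in robotics [11] keep similar accounts. Neither construction is required to be symplectic.

Theorem 5 combines the tank idea with the use of an oscillator as a phase reference [12]. Theorems 1–4 concern the case where no energy is supplied, and we know of no earlier nonlinear results there that impose both conservation laws.

### C. Hamilton–Jacobi Theory and Lagrangian Topology

We use the standard construction of Hamilton–Jacobi solutions from invariant manifolds [13] and a Riccati argument in the manner of Hopf [14]. Theorem 3 applies Abouzaid's theorem [15] through the classical description of the complement of a complex quadric as a cotangent disc bundle. Theorem 5(b) uses the Gromov–Lees h-principle [16].

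## III. Passivity and Lossless Mechanics

### A. Passive Transitions

Let $b=(x,e)\in\mathbb R^d$ collect the state and the incoming port variables. A transition $F(x,e)=(x',e')$ returns the next state and the outgoing port variables. We assume that the stored energy is $|x|^2$. Near a nondegenerate energy minimum, the Morse lemma provides such coordinates.

Ports are written as waves [13], so the work supplied in one step is $|e|^2-|e'|^2$. For a torque $\tau$ held during a displacement $\Delta q$, take $e=(\tau+\Delta q)/2$ and $e'=(\tau-\Delta q)/2$. The model must predict $e'$, since otherwise it could report heat as work.

Let $\mathbb B=\{|b|<R\}$ with $0<R\le\infty$. A map $F:\mathbb B\to\mathbb R^d$ is *passive* if $|F(b)|\le|b|$. A smooth passive map is *strictly passive* if the inequality is strict for $b\ne0$ and $\|DF(0)\|<1$. An *embedding* is an injective $C^\infty$ map with everywhere invertible derivative. The *heat* of a passive embedding is

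$$
\rho(y)=|F^{-1}(y)|^2-|y|^2\ge0,\qquad y\in F(\mathbb B).
$$

### B. Lossless Maps

Write the base and fiber coordinates of [1] as $z=b+i\zeta\in\mathbb C^d$. The data sections for all port values together form the real subspace $\zeta=0$. We may add a *bath* of $m$ oscillators $w\in\mathbb C^m$ with frequencies $\nu_j>0$. Put

$$
\mathcal E(z,w)=|z|^2+\sum_j\nu_j|w_j|^2,\qquad \mathcal Z=\{\mathcal E<R^2\}.
$$

With $Z=(z,w)$, the symplectic form is $\Omega=\sum_j d\operatorname{Re}Z_j\wedge d\operatorname{Im}Z_j$, and $\Omega(X_H,\cdot)=dH$. A *lossless map* is a smooth symplectic diffeomorphism $\Phi$ of $\mathcal Z$ with $\mathcal E\circ\Phi=\mathcal E$.

The Hamiltonian flow of $-\mathcal E/2$ is

$$
g_t(z,w)=\big(e^{it}z,\ (e^{i\nu_jt}w_j)_j\big).
$$

Every lossless map commutes with $g_t$. Call a function *invariant* if every $g_t$ preserves it. The flow of a time-dependent invariant Hamiltonian preserves the compact level sets of $\mathcal E$. It is therefore complete and consists of lossless maps.

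## IV. Methods

### A. Problem Setting

Fix an initial bath state $w_0$. A lossless map induces the transition

$$
\hat F(b)=\operatorname{Re}\Phi_z(b,w_0),
$$

where $\Phi_z$ is the $z$-component. We call $\Phi$ a *lossless lift* of $F$ if $\hat F=F$ wherever $\hat F$ is defined. The bath is *empty* if $w_0=0$. The lift is *bare* if $m=0$, which is the phase space of [1].

Roll out any bare lossless map, erasing the output fiber $\bar\zeta_k$ after each step. Summing the conservation law gives

$$
|x_T|^2+\sum_{k<T}|e_k'|^2+\sum_{k<T}|\bar\zeta_k|^2=|x_0|^2+\sum_{k<T}|e_k|^2 .
$$

The rollout is passive at every horizon, and the unweighted section loss of [1] measures the heat.

### B. Extension from the Data Section

Our main tool reduces the construction of a lossless map to that of its restriction to the data.

**Lemma 1.** *Let the bath frequencies be integers. Let $\iota:\mathbb B\to\mathcal Z$ be a smooth immersion whose bath components vanish near $b=0$. There is a lossless map with $\Phi(b,0)=\iota(b)$ if and only if*

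1. *$\iota^*\Omega=0$;*
2. *$\mathcal E(\iota(b))=|b|^2$;*
3. *$g_t\iota(b)=\iota(b')$ holds exactly when $e^{it}b=b'$.*

The proof is in Appendix A. Its delicate point is smoothness at the origin, where the orbits of $g_t$ collapse.

### C. Lossless Predictors

The generalized-ridge layers of [1], [4] are lossless only when they are the identity. Indeed, the $k$-th iterate of such a layer has the form $Z+k\,v(Z)$, which is bounded only if $v(Z)=0$.

When all frequencies equal one, an explicit replacement is the *phase layer*

$$
Z\longmapsto Z+\big(e^{iK'(|a^*Z|^2)}-1\big)(a^*Z)\,a,\qquad |a|=1 .
$$

This is the time-one flow of $-\frac12K(|a^*Z|^2)$, familiar in optics as an intensity-dependent phase shift [17].

**Proposition 1.** *Suppose all frequencies equal one. For every finite $r$, compositions of phase layers with real polynomial $K$ approximate every lossless map in $C^r$ on compact subsets of $\mathcal Z$.*

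The proof is the standard splitting argument of [4] (Appendix G). Thus, with unit frequencies, the obstructions below are limitations of the lift and not of a particular architecture.

## V. Results

We address three questions:

1. Which transitions have a bare lossless lift?
2. Can the others be approximated by bare lifts?
3. How large a bath is needed?

### A. The Eikonal Criterion

For a smooth function $S$, let $\Lambda_S=\{y+i\nabla S(y)\}$.

**Theorem 1.**

*(a) A passive embedding $F$ has a bare lossless lift if and only if $F$ is odd and there is a smooth even function $S$ on $F(\mathbb B)$ such that*

$$
|\nabla S|^2=\rho, \tag{1}
$$

$$
\Lambda_S\cap e^{it}\Lambda_S=\{0\}\quad\text{for }0<t<\pi. \tag{2}
$$

*Now let $R=\infty$ and let $F$ be an odd passive diffeomorphism of $\mathbb R^d$.*

*(b) If $D^2\rho\preceq2\kappa^2I$ for some $0<\kappa<1$, then a bare lossless lift exists if and only if (1) has a smooth even solution.*

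*(c) If $D^2\rho\succ0$ everywhere, then a bare lossless lift exists.*

For an invertible matrix $A$ with $\|A\|<1$, part (c) recovers the unitary matrix $A+i((AA^\top)^{-1}-I)^{1/2}A$.

### B. Concentrated Dissipation

**Theorem 2.** *Let $d\ge2$, let $F$ be a passive embedding, and let $0<r_1<r_2$. Suppose that $\rho>0$ on a closed ball $\mathcal K=\{|y-y_0|\le r_2\}\subset F(\mathbb B)$ and that*

$$
2r_1\min_{|y-y_0|\le r_1}\sqrt\rho\;>\;\pi r_2\max_{\partial\mathcal K}\sqrt\rho . \tag{3}
$$

*Then there is $c>0$ such that every bare lossless map satisfies*

$$
\|\hat F-F\|_{C^1}\ge c,\qquad \|\hat F-F\|_{C^0}\,\|D\Phi\|_{C^0}\ge c,
$$

*with all norms taken on $F^{-1}(\mathcal K)$.*

**Example.** Consider the damped oscillator

$$
\dot q=p,\qquad\dot p=-q-\mu(q,p)\,p,
$$

where $\mu$ is smooth, even, bounded and positive. Its time-$\Delta t$ map is an odd diffeomorphism. It is strictly passive, because $p$ cannot vanish on a time interval along a nonzero solution of the system or of its linearization at the origin. Moreover, $\rho/(2\Delta t)\to\mu p^2$ locally uniformly as $\Delta t\to0$.

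Take $y_0=(0,4)$, $r_1=1$ and $r_2=2$. Let $\mu=49$ on the inner disc and $\mu=1$ on $\partial\mathcal K$. After division by $\sqrt{2\Delta t}$, the two sides of (3) tend to $42$ and $12\pi<42$. The obstruction therefore holds for all sufficiently small time steps. The same numbers work for $\dot b=-\mu(b)b$ with $|y_0|=4$, in every dimension $d\ge2$.

**Other lifted energies.** Changing the energy does not remove obstructions of this kind. Suppose only that $\mathcal E(b,\zeta)>\mathcal E(b,0)=|b|^2$ for $\zeta\ne0$. For a symplectic lift of $F$ conserving $\mathcal E$, the output fiber is a gradient $\nabla S$ that vanishes exactly where $\rho$ does. If $d\ge2$ and $\rho$ vanishes on the boundary of a ball, then $S$ is constant on that boundary and has a critical point inside. So $\rho$ cannot be positive throughout the interior.

### C. The Half-Energy Law

The next result assumes no invertibility and no bound on derivatives.

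**Theorem 3.** *Let $d\ge2$ and $0<r<R$. Suppose the transition induced by a bare lossless map satisfies*

$$
|\hat F(b)|^2>\tfrac12|b|^2\qquad\text{whenever }|b|=r .
$$

*Then $\hat F/|\hat F|$ has degree $\pm1$ on this sphere. If $d$ is even and $\frac12$ is replaced by any smaller positive constant, every odd degree occurs.*

For example, the planar map $(r,\theta)\mapsto(0.9r,3\theta)$ is continuous, odd and passive. On the unit circle, its uniform distance from every transition induced by a bare lossless map is at least $0.9-1/\sqrt2$.

### D. One Empty Oscillator

**Theorem 4.** *For a strictly passive embedding $F$, the following are equivalent:*

1. *$F$ has a lossless lift with some finite empty bath, of arbitrary frequencies.*
2. *$F$ is odd.*
3. *$F$ has a lossless lift with one empty oscillator of frequency $2$.*

The least size of an empty bath for an odd strictly passive embedding is thus zero or one. By Theorem 1(c) and the example above, both values occur in every dimension $d\ge2$.

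The oscillator alone cannot smoothly absorb all the heat, since its amplitude $\sqrt{\rho/2}$ would be singular at the origin. The construction stores heat in the fibers near the origin, where (1) is solvable, and in the oscillator farther out.

**Strictness is needed.** Let $M$ be Motzkin's sextic form on $\mathbb R^3$, which is nonnegative but not a sum of squares of polynomials [18]. On a small ball,

$$
F(b)=\big(I-\tfrac1{30}D^2M(b)\big)^{1/2}b
$$

is an odd passive embedding with $|b|^2-|F(b)|^2=M(b)$, by Euler's identity. A lift with a finite empty bath would write $M$ as a finite sum of squares of smooth functions. Each would be $O(|b|^3)$, and their cubic Taylor terms would write $M$ as a sum of squares of polynomials. Hence no finite empty bath suffices.

### E. One Charged Oscillator

Strict passivity excludes nonzero forced equilibria, where no heat is produced. A small charge removes this restriction and the parity condition.

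**Theorem 5.** *Let the bath be one oscillator of frequency $1$, and let $0<\eta<R$.*

*(a) For every passive embedding $F$ there is a lossless map such that*

$$
\Phi(b,u)=\Big(F(b),\ \sqrt{u^2+|b|^2-|F(b)|^2}\Big)
$$

*for all real $(b,u)\in\mathcal Z$ with $u\ge\eta$. In particular, the $z$-component of $\Phi^k(b,\eta)$ is $F^k(b)$ for every $k\ge0$.*

*(b) If $R=\infty$, every continuous passive map is a locally uniform limit of transitions induced by lossless maps with $w_0=\eta$.*

If a rollout overwrites only the ports, its total energy surplus is at most $\eta^2$, for any lossless map and any horizon.

The all-time statement needs the charge. With an empty bath, $D\Phi(0)$ preserves a definite quadratic form, so a subsequence of its powers tends to the identity. If every $\Phi^k$ induced $F^k$, the same would hold for $DF(0)$. This is impossible for a strictly passive map.

### F. Summary

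| Lifted space | Passive embeddings realized exactly |
|---|---|
| No bath | Precisely the odd ones satisfying (1) and (2) |
| One empty oscillator of frequency 2 | All odd strictly passive ones |
| One charged oscillator | All of them, together with their iterates |

## VI. Conclusion

Symplecticity alone places no restriction on an invertible transition once it is lifted. Combined with conservation of a definite energy, it restricts where the system can dissipate, and the eikonal equation describes that restriction. One added oscillator removes it for odd strictly passive embeddings, and for all passive embeddings if the oscillator is charged.

Three questions remain open. We do not know whether the maps of Theorem 2 are uniform limits of bare lifts with unbounded Lipschitz constants. We do not know whether the constant in Theorem 3 is sharp in odd dimensions. Finally, we do not know whether frequency $1$ suffices in Theorem 4.

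## Appendix A. Proof of Lemma 1

The conditions are necessary because a lossless map is injective, preserves $\Omega$ and $\mathcal E$, and commutes with $g_t$. We prove sufficiency.

**An isotopy.** For $0<s\le1$, put $\iota_s(b)=\iota(sb)/s$. This family extends smoothly to $\iota_0(b)=(Ub,0)$, where $U$ is a complex $d\times d$ matrix. Condition 1 gives $\operatorname{Im}U^*U=0$ and condition 2 gives $\operatorname{Re}U^*U=I$. Thus $U$ is unitary, and every $\iota_s$ satisfies conditions 1–3.

At the point $\iota_s(b)$, define the covector $\gamma_s(b)=\Omega(\partial_s\iota_s(b),\cdot)$. Let $Y$ be the generator of $g_t$. Then:

- The form $\iota_s^*\gamma_s$ is closed, since its differential is $\partial_s(\iota_s^*\Omega)=0$. Write it as $dh_s$ with $h_s(0)=0$.
- Since $\iota_s(-b)=g_\pi\iota_s(b)$, the map $g_\pi$ carries $\gamma_s(b)$ to $\gamma_s(-b)$, and $h_s$ is even.
- We have $\gamma_s(Y)=\frac12\partial_s(\mathcal E\circ\iota_s)=0$.

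It suffices to find a smooth family of invariant functions $H_s$ such that

$$
H_s=h_s(b)\quad\text{and}\quad dH_s=\gamma_s(b)\qquad\text{at }\iota_s(b). \tag{4}
$$

Indeed, the curves $s\mapsto\iota_s(b)$ are then trajectories of $H_s$. If $\phi$ is the time-one flow, $\Phi=\phi\circ(U\oplus I)$ is the required map.

**Away from the origin.** Let $\mathcal N$ be the quotient of $(\mathbb R/2\pi\mathbb Z)\times(\mathbb B\setminus\{0\})$ by $(t,b)\sim(t+\pi,-b)$. The map

$$
\mathcal N\to\mathcal Z\setminus\{0\},\qquad(t,b)\mapsto g_t\iota_s(b),
$$

is injective by condition 3 and proper by condition 2. It is also an immersion. Otherwise $Y$ would be tangent to $\iota_s$ at some $b\ne0$, and condition 1 would give $d(\mathcal E\circ\iota_s)=0$ there, contradicting condition 2. We thus have a smooth family of closed submanifolds.

Transport $h_s$ and $\gamma_s$ along the orbits of $g_t$. The second property above shows that this is well defined. By the first and third, the transported covector restricts to the differential of the transported function. A tubular neighborhood and a cutoff give a smooth family of functions with these values and differentials. Averaging over $g_t$ gives an invariant solution of (4) on $\mathcal Z\setminus\{0\}$.

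**Near the origin.** We use a case of Schwarz's theorem [19]: a smooth function of $(s,b)$ that is even in $b$ is a smooth function of $(s,bb^\top)$. Put $P(z)=bb^\top+\zeta\zeta^\top$. Both $P$ and $\zeta^\top Wb$, for any skew matrix $W$, are invariant.

The $z$-component $\iota_z$ is odd, so $\int_0^1D\iota_z(\tau b)\,d\tau$ is even. Hence, near zero, $\iota_z(b)=N(bb^\top)b$ for a smooth complex matrix function $N$ with $N(0)=U$. The map

$$
\Psi(z,w)=\big(N(P(z))z,\ w\big)
$$

commutes with $g_t$, extends $\iota$ near zero, and is locally invertible. The same holds for $\Psi_s(Z)=\Psi(sZ)/s$ and $\iota_s$, on a neighborhood independent of $s\in[0,1]$.

The bath components of $\iota_s$ vanish there. So along the real subspace,

$$
\Psi_s^*\gamma_s=\nabla h_s(b)\cdot db+V_s(b)\cdot d\zeta .
$$

By the second and third properties, $V_s$ is odd and $V_s(b)\cdot b=0$. Define the even skew matrix

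$$
W_s(b)=\int_0^1\tau\,(DV_s-DV_s^\top)(\tau b)\,d\tau .
$$

Differentiating $V_s\cdot b=0$ gives $DV_s(b)^\top b=-V_s(b)$. Therefore

$$
W_s(b)b=\int_0^1\frac{d}{d\tau}\big(\tau V_s(\tau b)\big)\,d\tau=V_s(b).
$$

Write $h_s=\tilde h_s(bb^\top)$ and $W_s=\tilde W_s(bb^\top)$, with $\tilde W_s$ skew. The function

$$
G_s=\tilde h_s(P)+\zeta^\top\tilde W_s(P)\,b
$$

is invariant. Along the real subspace it has value $h_s$ and differential $\Psi_s^*\gamma_s$. Thus $G_s\circ\Psi_s^{-1}$ solves (4) near the origin.

Finally, combine the two solutions using a cutoff that depends only on $\mathcal E$. Their values and differentials agree along $\iota_s$, so the combination satisfies (4). ∎

## Appendix B. Proof of Theorem 1

**Part (a).** A bare lift must restrict to $\iota(b)=y+i\zeta(y)$, where $y=F(b)$. Any such map is an immersion. Since $F(\mathbb B)$ is contractible, condition 1 of Lemma 1 says that $\zeta=\nabla S$. Condition 2 is then (1). Condition 3 at $t=\pi$ says that $F$ and $\nabla S$ are odd, so that $S$ is even. Given this and the injectivity of $F$, the rest of condition 3 is (2).

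**A chord test.** A *chord* of a set $\Lambda\subset\mathbb C^d$ is a nonzero difference $a+ic$ of two of its points, with $a,c$ real. Suppose that $\Lambda=-\Lambda$ contains $z\ne0$ and $e^{it}z$, where $0<t<\pi$. Then $e^{it}z\pm z$ are both chords, and

$$
e^{it}z-z=i\tan(t/2)\,(e^{it}z+z).
$$

Multiplication by $i$ sends $(a,c)$ to $(-c,a)$. So (2) holds if all chords satisfy $|c|<|a|$. It also holds if all chords satisfy $a\cdot c>0$.

**Part (b).** Let $S$ be a smooth even solution of (1). Since $\rho$ has its minimum $0$ at the origin, $|\nabla S(y)|\le\kappa|y|$. The gradient flow of $S$ is therefore complete. Differentiating (1) twice shows that $M=D^2S$ satisfies

$$
\dot M+M^2=\tfrac12D^2\rho
$$

along this flow. For a fixed unit vector $v$, the function $f=v^\top Mv$ thus obeys $\dot f\le\kappa^2-f^2$.

If $f(0)<-\kappa$, then $f$ blows up in finite forward time. If $f(0)>\kappa$, it blows up in finite backward time. Both contradict completeness, so $\|D^2S\|\le\kappa$ everywhere. All chords satisfy $|c|\le\kappa|a|$, which proves (2).

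**Part (c).** Consider the Hamiltonian system

$$
\dot y=\zeta,\qquad\dot\zeta=\tfrac12\nabla\rho(y). \tag{5}
$$

The origin is hyperbolic, with a $d$-dimensional unstable manifold $\mathcal W=-\mathcal W$. The flow preserves $|\zeta|^2-\rho(y)$ and $\Omega$. Points and tangent vectors of $\mathcal W$ tend to zero in backward time. Hence $\mathcal W$ is Lagrangian and lies in $\{|\zeta|^2=\rho\}$.

For two distinct trajectories, strict convexity gives

$$
\frac{d}{dt}(\Delta y\cdot\Delta\zeta)=|\Delta\zeta|^2+\tfrac12\Delta y\cdot\Delta(\nabla\rho)>0. \tag{6}
$$

On $\mathcal W$ the product tends to zero as $t\to-\infty$, so all chords satisfy $a\cdot c>0$. The linearization of (5) gives the same inequality for nonzero tangent vectors. Thus $\mathcal W$ is a smooth graph over an open subset of $\mathbb R^d$.

This subset is also closed. Let $(y_n,\zeta_n)\in\mathcal W$ with $y_n\to y$. Since $|\zeta_n|^2=\rho(y_n)$, we may assume that $\zeta_n\to\zeta$. On $\mathcal W$ we have $y\cdot\zeta\ge0$, so $|y|$ is nondecreasing along trajectories. The backward trajectories of $(y_n,\zeta_n)$ therefore stay in one compact set, and so does that of $(y,\zeta)$. Applying (6) against the zero solution shows that $y\cdot\zeta$ strictly increases away from the origin. A bounded backward trajectory must then converge to the origin, so $(y,\zeta)\in\mathcal W$.

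Consequently $\mathcal W=\Lambda_S$ for a global even solution of (1). The chord test gives (2). ∎

## Appendix C. Proof of Theorem 2

Choose $\delta>0$ so small that every continuous function within $\delta$ of $\sqrt\rho$ on $\mathcal K$ is positive and satisfies (3) in place of $\sqrt\rho$. We claim that every smooth $S$ satisfies

$$
\max_{\mathcal K}\big||\nabla S|-\sqrt\rho\big|>\delta. \tag{7}
$$

Suppose not, and follow the unit-speed gradient line through $y_0$. Along it, $S$ increases at a rate bounded below. The line therefore reaches $\partial\mathcal K$ in both directions. It spends length at least $2r_1$ in the inner ball, so the values of $S$ at its endpoints differ by at least $2r_1\min_{|y-y_0|\le r_1}|\nabla S|$.

The endpoints are also joined in $\partial\mathcal K$ by an arc of length at most $\pi r_2$. So the difference is at most $\pi r_2\max_{\partial\mathcal K}|\nabla S|$. This contradicts the choice of $\delta$ and proves (7).

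Now let $\Phi$ be a bare lossless map. Write $\Phi(F^{-1}(y))=\hat y(y)+i\zeta(y)$ and $\varepsilon=\max_{\mathcal K}|\hat y-y|$. Below, $C$ depends only on $F$ and $\mathcal K$. Energy conservation bounds $|\hat y|$ and $|\zeta|$ by $C$ and gives $|\zeta|^2-\rho=|y|^2-|\hat y|^2$. Since $\rho>0$ on $\mathcal K$,

$$
\big||\zeta|-\sqrt\rho\big|\le C\varepsilon .
$$

Symplecticity gives $\zeta\cdot d\hat y=dS_1$ for a smooth function $S_1$. Put $S_2=S_1+\zeta\cdot(y-\hat y)$. Then

$$
\nabla S_1=\zeta+(D\hat y-I)^\top\zeta,\qquad
\nabla S_2=\zeta+D\zeta^\top(y-\hat y).
$$

Applying (7) to $S_1$ gives $\delta\le C\|\hat F-F\|_{C^1}$. Applying it to $S_2$ gives $\delta\le C\varepsilon(1+\|D\Phi\|_{C^0})$. A symplectic matrix has norm at least one, so both assertions follow. ∎

## Appendix D. Proof of Theorem 3

Rescale so that $r=1$. We use Abouzaid's theorem [15, Corollary 1.2]: if $N$ is a closed manifold, the inclusion of a closed exact Lagrangian submanifold of $T^*N$ with vanishing Maslov class is a homotopy equivalence.

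**The degree.** Put $Q(z)=\sum_jz_j^2$. On the real unit sphere,

$$
\operatorname{Re}Q(\Phi(b))=2|\hat F(b)|^2-1>0 .
$$

Hence $\theta(b)=\frac12\arg Q(\Phi(b))\in(-\pi/4,\pi/4)$ is smooth and even. Write

$$
\Phi(e^{-i\theta(b)}b)=e^{-i\theta(b)}\Phi(b)=a(b)+ic(b).
$$

Since $Q(a+ic)$ is real and positive, $a\cdot c=0$ and $|c|^2<\frac12<|a|^2$.

The map $b\mapsto e^{-i\theta(b)}b$ embeds the sphere, because its real part is a positive multiple of $b$. It pulls back the primitive $\frac12\operatorname{Im}(z^*dz)$ of $\Omega$ to the closed form $-\frac12d\theta$. Therefore $a+ic$ is an embedding and $c\cdot da$ is closed.

Define

$$
j(b)=\big(a/|a|,\ |a|\,c\big)\in T^*S^{d-1}.
$$

The map $c\mapsto\sqrt{1-|c|^2}\,c$ is an embedding on $\{|c|^2<\frac12\}$, so $j$ is an embedding. It pulls back the canonical one-form to $|a|c\cdot d(a/|a|)=c\cdot da$. Thus $j$ is Lagrangian.

If $d\ge3$, then $H^1(S^{d-1})=0$, so $j$ is exact and has vanishing Maslov class. Abouzaid's theorem gives $\deg(a/|a|)=\pm1$. If $d=2$, an embedded circle in a cylinder has winding number $0$ or $\pm1$. Since $a$ is odd, its winding number is odd, and the same conclusion holds.

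For $0\le\tau\le1$, the real part of $Q(e^{-i\tau\theta}\Phi(b))$ stays positive. So $\operatorname{Re}(e^{-i\tau\theta}\Phi(b))$ never vanishes. This homotopy shows that $\hat F/|\hat F|$ and $a/|a|$ have the same degree.

**Sharpness.** Let $d$ be even, let $n$ be an odd integer, and let $0<\varepsilon<\frac12$. Choose a smooth function $\beta$ equal to $n\pi/2$ on $(-\infty,\frac12-\varepsilon]$ and to $0$ on $[\frac12+\varepsilon,\infty)$. The invariant Hamiltonian

$$
H=-\tfrac12(|z|^2-1)\,\beta(|z_1|^2)
$$

has time-one map $z\mapsto e^{i\beta(|z_1|^2)}z$ on the unit sphere. Precompose it with $\operatorname{diag}(1,-i,\dots,-i)$. For a unit vector $b=(b_1,b')$, the induced transition is

$$
\hat F(b)=(b_1\cos\beta,\ b'\sin\beta),\qquad\beta=\beta(b_1^2).
$$

In each of the three ranges of $b_1^2$, we have $|\hat F|^2\ge\frac12-\varepsilon$.

Write $b=(\cos\alpha,\omega\sin\alpha)$ with $\alpha\in[0,\pi]$ and $|\omega|=1$. Then $\hat F/|\hat F|=(\cos\psi,\omega\sin\psi)$ for a continuous function $\psi(\alpha)$ with $\psi(0)=0$. For $0<\alpha<\pi/2$, the angles $\psi$ and $\beta$ lie in the same quadrant, so $\psi(\pi/2)=n\pi/2$. By symmetry, $\psi(\pi)=n\pi$.

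The map is therefore homotopic to $(\cos n\alpha,\omega\sin n\alpha)$. As $d$ is even, its degree is

$$
\frac{\int_0^\pi n\sin^{d-2}(n\alpha)\,d\alpha}{\int_0^\pi\sin^{d-2}\alpha\,d\alpha}=n. \qquad ∎
$$

## Appendix E. Proof of Theorem 4

Statement 3 implies statement 1. Statement 1 implies statement 2, because $\Phi$ commutes with $g_\pi$, which negates $z$ and preserves $w=0$.

Suppose that $F$ is odd, and put $A=DF(0)$. Strict passivity gives $\rho>0$ away from the origin and

$$
\tfrac12D^2\rho(0)=(AA^\top)^{-1}-I\succ0 .
$$

The local unstable manifold of (5) is therefore the graph of $\nabla S_0$, where $S_0$ is smooth and even, and

$$
|\nabla S_0|^2=\rho,\qquad S_0(0)=0,\qquad D^2S_0(0)=\big(\tfrac12D^2\rho(0)\big)^{1/2}.
$$

Take a closed ball $\mathcal V$ centered at the origin on which $D^2S_0\succ0$. Fix $0<2\varepsilon<\min_{\partial\mathcal V}S_0$. Let $\alpha:\mathbb R\to[0,\pi/2]$ be smooth, zero exactly on $(-\infty,\varepsilon]$, and equal to $\pi/2$ on $[2\varepsilon,\infty)$.

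On $\mathcal V$, define

$$
\zeta=\cos(\alpha(S_0))\,\nabla S_0,\qquad u=\sin(\alpha(S_0))\sqrt{\rho/2}.
$$

On the rest of $F(\mathbb B)$, put $\zeta=0$ and $u=\sqrt{\rho/2}$. Both functions are smooth, and $u$ vanishes near the origin. The field $\zeta$ is an odd gradient. The function $u$ is even and nonnegative, and $|\zeta|^2+2u^2=\rho$.

Set

$$
\iota(b)=\big(y+i\zeta(y),\ u(y)\big),\qquad y=F(b).
$$

Condition 1 of Lemma 1 holds because $\zeta$ is a gradient and $u$ is real. Condition 2 holds with $\nu=2$. Since $g_\pi(z,w)=(-z,w)$, we also have $\iota(-b)=g_\pi\iota(b)$.

It remains to consider $g_t\iota(b)=\iota(b')$ with $b\ne0$. Put $y'=F(b')$, so that $e^{2it}u(y)=u(y')$.

- If $u(y)>0$, then $t\in\pi\mathbb Z$ because $u(y')\ge0$.
- If $u(y)=0$, both points lie on the graph of $\nabla S_0$ over $\mathcal V$. Its chords satisfy $a\cdot c>0$, so the chord test again gives $t\in\pi\mathbb Z$.

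In both cases $F(b')=e^{it}F(b)=F(e^{it}b)$, and hence $b'=e^{it}b$. Lemma 1 now provides the lift. ∎

## Appendix F. Proof of Theorem 5

**Tank Hamiltonians.** Let $K_s(z,E)$ be smooth for $s\in[0,1]$, $z\in\mathbb C^d$ and $0<E<R^2$. Let $\chi$ be smooth, zero near $0$, and equal to one on $[\eta/2,\infty)$. Then

$$
H_s(z,w)=\chi(|w|)\,K_s\big(z\bar w/|w|,\ \mathcal E(z,w)\big) \tag{8}
$$

is smooth and invariant.

Suppose that $z(s)$ is a trajectory of $K_s(\cdot,E)$ for a fixed $E$, that $\partial_EK_s=0$ along it, and that

$$
u(s)=\sqrt{E-|z(s)|^2}>\eta/2 .
$$

We claim that $(z(s),u(s))$ is a trajectory of $H_s$. For real $w=u>\eta/2$ we have $H_s=K_s(z,|z|^2+u^2)$. So the $z$-component of $X_{H_s}$ is $\dot z$, and its $\operatorname{Im}w$-component is $-2u\,\partial_EK_s=0$. The remaining component is $\dot u$, since both $X_{H_s}$ and the curve are tangent to the energy level.

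**Part (a).** The maps $F(sb)/s$ join $F$ to $A=DF(0)$ through passive embeddings. Write $A=OP$, with $O$ orthogonal and $0\prec P\preceq I$. Interpolating linearly between $P$ and $I$ joins $A$ to $O$ through invertible contractions. After reparametrization, we obtain a smooth path of passive embeddings $F_s$ from $O$ to $F$.

Let $v_s=(\partial_sF_s)\circ F_s^{-1}$. Take a smooth $\psi$ that is zero on $(-\infty,0]$ and one on $[\eta^2,\infty)$. Define

$$
K_s(y+i\zeta,E)=\psi\big(E-|F_s^{-1}(y)|^2\big)\,\zeta\cdot v_s(y),
$$

extended by zero for $y\notin F_s(\mathbb B)$. This is smooth: for $E\le E'<R^2$, it vanishes unless $(s,y)$ lies in the compact set $\{(s,F_s(b)):|b|^2\le E'\}$.

Fix a real $(b,u)\in\mathcal Z$ with $u\ge\eta$, and put $E=|b|^2+u^2$. The curve $z(s)=F_s(b)$ is a trajectory of $K_s(\cdot,E)$. Along it, $\partial_EK_s=0$ because $\zeta=0$, and passivity gives $u(s)\ge u$. The time-one flow of (8), precomposed with $O\oplus1$, is the required map. Its formula preserves the condition $u\ge\eta$, so it can be iterated.

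**Part (b).** We use the $C^0$-dense Gromov–Lees h-principle [16]. For a ball, it says that every continuous map from a closed $d$-ball to $\mathbb C^d$ is a uniform limit of Lagrangian immersions. After a generic Lagrangian perturbation, the self-intersections are transverse, and hence finite in number on a compact ball.

Fix a closed ball $\mathcal D$ centered at zero, and approximate $F$ in this way on a larger ball. A generic small translation of the argument gives distinct norms to all preimages of the double points. We obtain a Lagrangian immersion $j:\mathcal D\to\mathbb C^d$, arbitrarily close to $F$, that is injective on each sphere centered at zero and satisfies

$$
|j(b)|^2\le|b|^2+\eta^2/2 .
$$

Call a Lagrangian immersion with these two properties *admissible*.

The map $j$ can be joined to the inclusion through admissible immersions. First translate $j(0)$ to zero. Then use $(j(sb)-j(0))/s$ to reach $Dj(0)$. This matrix has the form $UP$, with $U$ unitary and $P$ real positive definite, and both factors can be joined to $I$. All these maps are Lagrangian and injective on spheres. Multiplying the whole path by a small $\lambda>0$ gives the norm bound. Scaling joins its endpoints admissibly to $j$ and to the inclusion.

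Let $j_s$ be the resulting path, smoothly parametrized from the inclusion to $j$. As in Appendix A, $\gamma_s=\Omega(\partial_sj_s,\cdot)$ satisfies $j_s^*\gamma_s=dh_s$ for some $h_s$. The map

$$
b\mapsto\big(j_s(b),\ |b|^2+\eta^2\big)
$$

embeds $\mathcal D$ in $\mathbb C^d\times\mathbb R$. We can therefore choose a smooth $K_s(z,E)$ that has value $h_s$ along its image, with $d_zK_s=\gamma_s$ and $\partial_EK_s=0$ there.

Admissibility gives $u(s)\ge\eta/\sqrt2$ along $z(s)=j_s(b)$. So the time-one flow of (8) induces $\operatorname{Re}j$ on $\mathcal D$, which is as close to $F$ as desired. ∎

## Appendix G. Proof of Proposition 1

A lossless map fixes the origin, and its derivative there is unitary. The maps $\Phi(sZ)/s$, together with a path of unitary matrices, join $\Phi$ to the identity through lossless maps. Since $\mathcal Z$ is contractible, this path is generated by Hamiltonians. They are invariant because their flow preserves $\mathcal E$.

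Work on a closed ball centered at zero, which all the flows below preserve. Approximate the Hamiltonian in $C^{r+2}$ by one that is piecewise constant in time and polynomial in $Z$. After averaging over $g_t$, each polynomial is a sum of real polynomials of bidegree $(k,k)$ in $(Z,\bar Z)$.

These are spanned by the functions $|a^*Z|^{2k}$. Indeed,

$$
|a^*Z|^{2k}=\sum_{|\alpha|=|\beta|=k}\binom k\alpha\binom k\beta\,\bar a^\alpha a^\beta Z^\alpha\bar Z^\beta ,
$$

and the monomials $\bar a^\alpha a^\beta$ are linearly independent. A linear functional that annihilates the left side for all $a$ therefore annihilates every $Z^\alpha\bar Z^\beta$.

Each polynomial Hamiltonian is thus a finite sum of Hamiltonians of phase layers. The Lie–Trotter product formula converges in $C^r$ on the ball, which completes the proof. ∎
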